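# THE PRICE OF COORDINATION, UP TO LOGARITHMS: FIRST-PULL FRAUD AND BREADTH FOR EVERY RING STRUCTURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that tries many arms pays for the adversaries among them, unless side information lets it generalize from one adversary to the next. We determine, up to logarithms, how much an arbitrary constraint on the adversaries' positions can save. Each of $n$ arms is tried at most once, and honest arms fail independently with a known probability $\beta\le1/2$. The adversaries form a ring, an unknown member of a known family of sets. The ring watches the learner and raises its members' failure rates as it likes. Fraud is the number of excess failures.

For every family, the tradeoff between fraud and breadth is governed by one static quantity, the *noise floor* $u(p)$. It is the least expected maximum that a system of upper envelopes of the rings scores on independent noise. If each untried arm costs $p\in[1/n,1-\beta]$, the minimax total cost lies between $\Omega(u(p)/\ln^2n)$ and $2u(p)$, and some logarithmic gap is unavoidable. The main result is the lower bound, which builds a stealthy adaptive attack for any family. We also show that stealthy attacks are always optimal within a factor of two, and we extend the defense to arbitrary bandit algorithms with repeated pulls. As an application we obtain a square-root law for endorsement rings on arbitrary graphs, with no assumption on components or cuts.

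## 1 INTRODUCTION

With many arms, a learner spends much of its effort on arms it has never tried (Bayati et al., 2020). If some of them are adversarial, every first pull is a chance to be defrauded. Endorsements and transaction graphs offer a remedy: they restrict which sets of arms could be acting together, so one failure casts suspicion on other arms.

Anonymous (2027) analyzes the two extremes. When side information says nothing about labels, fraud grows linearly with the number of arms tried. When rings are pure components of a graph and keep failing at a high rate, one change-detection test per component bounds the fraud per ring. That paper also reports that the real graphs it examines mostly have a giant mixed component. It leaves open what a ring gains by failing less often, and whether the per-ring cost is tight.

We treat the range between these extremes. Side information is an arbitrary family $\mathcal A$ of possible rings, and the ring chooses its failure rates adaptively. In exchange, we assume that the honest failure rate is known, and our matching bounds concern first pulls.

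**A ring can steal what chance could blame on it (Section 3).** Suppose every arm fails independently at a rate $p$ above the honest one. In hindsight, some of the excess can be blamed on a ring without making any arm look better than honest. The largest such amount is the noise floor $u(p)$. A real ring must choose its members in advance, and its early failures may expose the rest. We show that it can nevertheless steal $\Omega(u(p)/\ln^2n)$ from any learner that tries all the arms, while no arm ever looks very suspicious.

**A learner can hold the ring to that amount (Section 4).** By duality, $u(p)$ is also the score of the best offline detector of a natural form. A learner that skips the arms with large influence on this detector pays at most $2u(p)$ in fraud and skipping costs together.

**Contributions.**

1. Within a factor of two, the best attack is a stealthy one, for every family and every number of jobs (Theorem 1).
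2. The noise floor characterizes the first-pull tradeoff for every family, up to a squared logarithm in fraud and a factor arbitrarily close to one in the number of untried arms (Theorems 2 and 3, Corollary 1).
3. A blocking rule gives a similar upper bound around any base learner, with repeated pulls (Theorem 4).
4. Suppose $s$ raters collude, each rater endorses at most $d$ arms, and each ring member needs $\tau$ of the colluders' endorsements. Then fraud is $\tilde O\big((s/\tau)(1+\sqrt{\beta d})\big)$ on every graph, with $O(sd/\tau)$ arms untried. This rate is attained on some graphs (Corollary 2).

## 2 SETUP

**Arms and rings.** There are $n\ge2$ arms and a known nonempty family $\mathcal A$ of subsets of $[n]$, the rings compatible with the side information. Solo adversaries correspond to all sets up to a given size. Pure components correspond to unions of a few blocks of a partition.

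An honest arm fails with known probability $\beta\in[0,1/2]$, independently of the past. For cold arms with qualities drawn independently from a known prior, $\beta$ is the prior failure rate.

**Learners.** A learner has $T\le n$ jobs. It pulls distinct arms in an adaptive, possibly random order, observes each outcome, and may stop early. Its *breadth* $D\le T$ is the number of arms it pulls. A *sweep* is a learner that always has $D=T$.

**Attacks.** An attack draws a ring $A\in\mathcal A$ before play. It has private randomness and sees all pulls and outcomes. When arm $x$ is pulled, it chooses $Q\in[0,1-\beta]$, with $Q=0$ if $x\notin A$, and the pull fails with probability $\beta+Q$. We set $\mathrm{Fraud}=\sum_tQ_t$. Its expectation is the expected number of failures beyond the honest rate. If an unserved job costs $p>0$, the minimax cost is
$$V(p)=\inf_{\text{learner}}\ \sup_{\text{attack}}\ \mathbb E\big[\mathrm{Fraud}+p\,(T-D)\big].$$

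**Stealth.** The *visible rate* $q(x\mid h)$ of an attack is the conditional mean of $Q$ when $x$ is pulled after history $h$. It does not depend on the learner. An attack has *cap* $v\in\mathbb R_+^n$ if $q(x\mid h)\le v_x$ after every possible history. It is *$p$-stealthy* if it has cap $(p,\dots,p)$.

The *value* $\mathrm{val}(\sigma)$ of an attack $\sigma$ is its least expected fraud against a sweep. We write $S(p)$ for the supremum of the values of $p$-stealthy attacks.

**The noise floor.** For $0<p\le1-\beta$, put $\pi=\beta+p$ and let $Y\in\{0,1\}^n$ have independent $\mathrm{Bernoulli}(\pi)$ coordinates, with 1 meaning failure. An *envelope system* is a finite set $\mathcal C\subset\mathbb R_+^n$ such that every $A\in\mathcal A$ has some $c_A\in\mathcal C$ with $c_A\ge\mathbf 1_A$. Define
$$\varphi_{\mathcal C}(y)=\max_{c\in\mathcal C}\sum_xc(x)(y_x-\beta),\qquad u(p)=\min_{\mathcal C}\ \mathbb E\,\varphi_{\mathcal C}(Y).$$
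Large envelopes pay for their mass, because each $Y_x-\beta$ has mean $p$. Many different envelopes pay for their fluctuations. The noise floor balances the two costs.

We have $\mathbb E\varphi_{\mathcal C}(Y)\ge p\|c\|_1$ for each $c\in\mathcal C$, and the all-ones envelope gives $pn$. It therefore suffices to use one envelope per ring, with entries at most $n$. Hence the minimum is attained, $u$ is continuous, and
$$p\max_{A\in\mathcal A}|A|\le u(p)\le pn .$$

## 3 WHAT EVERY LEARNER PAYS

### 3.1 Stealth is nearly optimal

**Theorem 1 (Stealth principle).** *Fix any $\mathcal A$, $T\le n$ and $p>0$.*

*(a) Against a $p$-stealthy attack $\sigma$, every learner has $\mathbb E[\mathrm{Fraud}]\ge\mathrm{val}(\sigma)-p\,\mathbb E[T-D]$.*

*(b) For every $\delta\in(0,1]$, some learner has $\mathbb E[\delta\,\mathrm{Fraud}+p(T-D)]\le(1+\delta)S(p)$ against every attack.*

*In particular, $S(p)\le V(p)\le2S(p)$.*

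With independent labels the visible rate is a constant $p$, and (a) becomes $\mathbb E[\mathrm{Fraud}]\ge p\,\mathbb E[D]$. This is the breadth tax of Anonymous (2027), stated for excess failures. Part (b) shows that this kind of argument is tight on every instance.

*Proof sketch.* A ring can throttle any attack by carrying it out with probability $\min(1,p/q)$. A learner can throttle its pulls with the same probability. The two procedures generate the same process, and the learner's cost is at most $1+\delta$ times the ring's gain. Appendix A contains all proofs in full. □

### 3.2 From hindsight to an attack

The quantity $S(p)$ is still the value of a sequential game. To replace it by the noise floor, we start from the dual description of $u(p)$.

**Lemma 1 (Blame).** *The noise floor $u(p)$ is the maximum of $\mathbb E\sum_{x\in A}(Y_x-\beta)$ over couplings of $Y$ with a random $A\in\mathcal A$ such that $\mathbb E[Y_x\mid A]\ge\beta$ for every arm $x$.*

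**Theorem 2 (The noise floor can be stolen).** *There is a universal $c_0\in(0,1)$ with the following property. Let $T=n$, $p\in[1/n,1-\beta]$ and $\delta\in(0,1/4]$, and put*
$$\lambda=\frac{c_0\,\delta^4}{\ln^2(n/\delta)}.$$
*For every $\mathcal A$ there is a $(1+\delta)\lambda p$-stealthy attack of value at least $(1-\delta)\lambda u(p)$. Against this attack, every learner has*
$$\mathbb E[\mathrm{Fraud}]\ \ge\ \lambda\Big((1-\delta)\,u(p)-(1+\delta)\,p\,\mathbb E[n-D]\Big).$$

*Proof sketch.* Draw $A$ from the coupling in Lemma 1, and let each member $x$ cheat at rate $\lambda(\mathbb E[Y_x\mid A]-\beta)$. This attack has the right value. It need not be stealthy, because correlations among its failures may reveal where the ring is.

We flatten it in stages. At each stage the ring privately replays its current attack against the most informative sweeps. An entropy argument gives a number of replays after which one more reveals almost nothing. The ring then caps its real attack at the rates predicted by these replays.

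The replays carry little information about $Y$. Since $Y$ has independent coordinates, few predicted rates can be large, and the ring can afford to truncate them. Lower rates leak less information, which makes the next truncation affordable too. After $O(\ln(n/\delta))$ stages, every rate is at most $(1+\delta)\lambda p$. □

## 4 SAFE EXPLORATION WITHOUT PURE COMPONENTS

### 4.1 Influence screening

Fix an envelope system $\mathcal C$, a price $p\in(0,1-\beta]$ and $\delta\in(0,1)$. *Influence screening* considers the arms one at a time, in any order, and keeps a record with one bit per arm considered.

For the next arm $x$, fill in the other undecided arms with independent $\mathrm{Bernoulli}(\pi)$ bits and compute
$$b=\mathbb E[\varphi_{\mathcal C}\mid\text{record},\,y_x=1]-\mathbb E[\varphi_{\mathcal C}\mid\text{record},\,y_x=0].$$
If $b\le1-\delta$, pull $x$ and record the outcome. Otherwise skip $x$ and record a fresh $\mathrm{Bernoulli}(\beta)$ bit. The influence $b$ is the mean of a bounded variable, so it can be estimated from evaluations of the offline detector $\varphi_{\mathcal C}$.

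**Theorem 3 (Detection gives prevention).** *Let $T=n$. Against every attack, influence screening satisfies*
$$\mathbb E\big[\delta\,\mathrm{Fraud}+(1-\delta)\,p\,(n-D)\big]\le\mathbb E\,\varphi_{\mathcal C}(Y).$$

Let $F(K)$ be the minimax expected fraud among learners that have $\mathbb E[n-D]\le K$ against every attack.

**Corollary 1 (The price of coordination).** *Let $T=n$, $p\in[1/n,1-\beta]$, $\delta\in(0,1/4]$ and $K_p=u(p)/p$. For every family $\mathcal A$,*
$$F\Big(\frac{K_p}{1-\delta}\Big)\le\frac{u(p)}{\delta},\qquad F\big((1-3\delta)K_p\big)\ge\frac{c_0\,\delta^5\,u(p)}{\ln^2(n/\delta)} .$$
*Moreover, $c_1u(p)/\ln^2n\le V(p)\le2u(p)$ for a universal $c_1>0$.*

Varying $p$ covers every budget $K\ge\max_A|A|$. Indeed, $K_p$ is continuous and equals $\max_A|A|$ at $p=1-\beta$. Any such budget is therefore either some $K_p$ or larger than $K_{1/n}$. In the second case $F(K/(1-\delta))\le1/\delta$, since $u(1/n)\le1$.

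### 4.2 Any base learner

Now let an arbitrary base learner make $T$ pulls, with repeats allowed and no relation between $T$ and $n$. Given the whole past, including the ring's private state, pull $t$ fails with probability $\beta_t+Q_t$. The honest rate $\beta_t\in[0,\beta]$ is known before the pull. As before, $Q_t\ge0$ vanishes outside the ring.

A *blocking rule* permanently removes arms from the base learner's menu. Play stops if none remain. Fix a distribution $\mu$ on the arms, a number $N>0$, a price $p\in(0,1-\beta]$ and an envelope system $\mathcal C$. Draw $\mathrm{Poisson}(N)$ independent pairs $(x_i,y_i)$ from $\mu\otimes\mathrm{Bernoulli}(\pi)$, and put
$$U_N=\mathbb E\max_{c\in\mathcal C}\sum_ic(x_i)(y_i-\beta).$$

**Theorem 4 (Blocking reduces adaptive traffic to random traffic).** *There is a blocking rule such that, for every base learner and every attack, the final blocked set $B$ satisfies*
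$$\mathbb E\big[\mathrm{Fraud}+2pN\mu(B)\big]\le4U_N+2pT.$$

The base learner may even be controlled by the ring, yet $U_N$ involves only independent samples. The rule keeps a stock of imaginary pulls at each arm. It spends the stock wherever this lowers the detector's expected score enough, and blocks an arm when its stock is gone.

## 5 ENDORSEMENT RINGS

Suppose $m$ raters each endorse at most $d$ arms. Raters may themselves be arms. An unknown set of $s$ raters colludes, and every ring member is endorsed by at least $\tau$ of them. The graph is otherwise arbitrary: it may be connected, and most of the colluders' endorsements may go to honest arms. Put
$$k=s/\tau,\qquad \ell=\ln(em/s).$$
A ring then has at most $kd$ members.

**Corollary 2 (Square-root law).**

*(a) For $T=n$, on every such graph, some learner has $\mathbb E[\mathrm{Fraud}]\le6k(\ell+\sqrt{\beta d\ell})$ and $\mathbb E[n-D]\le6kd$.*

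*(b) In the setting of Section 4.2, some blocking rule has $\mathbb E[\mathrm{Fraud}]\le14(k\ell+\sqrt{\beta kT\ell})$ and $\mathbb E|B|\le7kd$.*

*(c) For all positive integers $k,\tau,d$ there is a graph with $m=12s$ and $T=n=12kd$, and an attack on it, such that every learner with $\mathbb E[n-D]\le6kd$ has $\mathbb E[\mathrm{Fraud}]\ge k\max(1,\sqrt{\beta d})/32$.*

**Mixed components are not an obstruction.** The graph in (c) has pure components. Up to the logarithm $\ell$, pure components are therefore the hardest case among graphs with these parameters.

**Ring size matters once the ring adapts.** A pure ring of size $d$ that must keep failing at a high rate has a cost independent of $d$ (Anonymous, 2027). By (c), a ring that chooses its rate can take order $\sqrt{\beta d}$.

**Envelopes are needed.** Let the rings be the half-size subsets of any one of twelve disjoint blocks of size $d$, with $\beta=1/4$ and $p=d^{-1/2}$. The best-fitting ring collects nearly all the failures in its block, so the detector built from the indicators $\mathbf 1_A$ scores order $d$ on noise. Using the twelve blocks as envelopes gives $O(\sqrt d)$.

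**A logarithm is needed.** Take $\beta=0$, $d$ disjoint blocks of size $d$ as the rings, and $p=1/d$. Indicators are optimal envelopes when $\beta=0$. So $u(p)$ is the expected maximum of $d$ independent $\mathrm{Binomial}(d,1/d)$ variables, which is $\Theta(\ln n/\ln\ln n)$. Abandoning a block at its first failure gives $V(p)\le2$. This example follows Babaioff et al. (2007).

## 6 RELATED WORK

**Collusion and reputation.** Our starting point is Anonymous (2027). Other defenses use particular kinds of structure, including sparse cuts (Yu et al., 2008), dense blocks (Hooi et al., 2016), voting histories (Yu et al., 2009) and agreement among reliable raters (Steinhardt et al., 2016). We know of no earlier result that matches upper and lower bounds on fraud for each family of rings separately.

**Prophet inequalities and containers.** These are the closest antecedents of Theorem 2. When $\beta=0$, the noise floor is the expected size of the largest part of a random set that fits inside a ring. Theorem 2 is then a version of Rubinstein's (2016) prophet inequality for downward-closed families with binary values, which loses only one logarithm. Campos and Samotij (2024, Theorem B) cover any downward-closed family by containers whose random subsets belong to the family with probability that is not too small.

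In both settings, every observed element is a true element of the set. With $\beta>0$, almost all failures may be honest, and the ring can cheat at many scales. The envelopes and the staged flattening address this difficulty. Our entropy increment follows the correlation-rounding method (Raghavendra & Tan, 2012).

**Structured detection.** Addario-Berry et al. (2010) study tests for an elevated set from a known family. We ask for the cost of avoiding such a set while it adapts. Square-root limits for hiding in noise are familiar from covert communication (Bash et al., 2013).

**Online learning.** Theorem 3 adapts random playout (Cover, 1965; Rakhlin et al., 2012). The throttle in Theorem 1 resembles the inverse-gap weighting of Abe and Long (1999). Poisson imaginary samples appear in the work of Haghtalab et al. (2022), where the adversary is assumed to be smooth. Theorem 4 uses blocking in place of that assumption. Abstention plays a related role in prediction with adversarial injections (Goel et al., 2023; Blanchard et al., 2026), and Montasser (2026) uses brackets for agnostic learning with abstention.

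## 7 DISCUSSION AND LIMITATIONS

**Scope of the characterization.** Corollary 1 concerns first pulls, and its slack is relative to the number of untried arms. It says little when the learner tries only a polynomially small fraction of the arms. Theorem 1 remains tight in that regime, but gives no static formula. We do not prove a lower bound matching Theorem 4 for every family. The worst ratio $u(p)/V(p)$ lies between orders $\ln n/\ln\ln n$ and $\ln^2n$, and we have not determined it.

**What the learner knows.** The honest rate must be known exactly. Otherwise, unusually reliable honest arms inside an envelope could mask the ring's failures. The ring must also belong to $\mathcal A$, and its members may not outperform honest arms. Our guarantees concern fraud and access to arms. Their effect on regret depends on where the good arms lie.

**What the ring knows.** The attack in Theorem 2 observes the learner's outcomes on honest arms as well as its own. A ring without this information may be weaker.

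**Computation.** Neither the optimal envelopes nor the attack need be efficiently computable for a general family. For endorsement rings, evaluating the detector amounts to sorting the raters' scores.

## A PROOFS

We use the following minimax theorem (Sion, 1958). For a bilinear function on two convex subsets of Euclidean spaces, one of them compact, the infimum and supremum may be exchanged. We write $\mathrm{kl}$ for Bernoulli relative entropy, $I$ for mutual information, and $C$ for universal constants that do not depend on $c_0$. Inequalities and positive parts of vectors are coordinatewise.

### A.1 Theorem 1 and Lemma 1

**Theorem 1(a).** Extend the learner to a sweep by pulling $T-D$ more arms after it stops. The sweep's expected fraud is at least $\mathrm{val}(\sigma)$. Each added pull contributes at most $p$ in conditional expectation. □

**Theorem 1(b).** There are finitely many deterministic learners, and attacks are closed under mixtures. By the minimax theorem, it suffices to find a suitable learner for each fixed attack $\sigma$.

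Define an attack $\sigma'$ that runs a private copy of $\sigma$, with private history $h$. When $x$ is pulled, let $q=q_\sigma(x\mid h)$ and $\theta=\min(1,p/q)$, with $\theta=1$ if $q=0$. With probability $\theta$, pass the pull to $\sigma$ and append its outcome to $h$. Otherwise use $Q=0$ and leave the copy untouched.

Given $h$, the past coins and the outcomes of unpassed pulls reveal nothing further about the copy's state. Conditionally on all of these, the rate of $\sigma'$ is $\theta q=\min(q,p)$. Averaging shows that $\sigma'$ is $p$-stealthy. Hence some sweep $R$, played against $\sigma'$, has
$$\mathbb E\sum_{t=1}^T\min(q_t,p)\le S(p).$$

Now construct a learner against $\sigma$. It simulates $R$. When $R$ requests $x$, the learner computes $\theta$ from its own history and pulls $x$ with probability $\theta$. It gives $R$ the outcome if it pulls, and a fresh $\mathrm{Bernoulli}(\beta)$ bit otherwise.

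This generates the same process as $R$ against $\sigma'$. The learner's conditional expected cost in step $t$ is
$$\delta\min(q_t,p)+p(1-\theta_t)\le(1+\delta)\min(q_t,p),$$
because $\theta_t=1$ unless $q_t>p$. Summing proves (b). Part (a) gives $V(p)\ge S(p)$, and (b) with $\delta=1$ gives $V(p)\le2S(p)$. □

**Lemma 1.** For a coupling of $Y$ and $A$, put $r_A=\mathbb E[Y\mid A]-\beta\mathbf 1$. Choosing a maximizing ring for each outcome $Y$ gives a coupling, so
$$u(p)=\inf_{(c_A\ge\mathbf 1_A)_{A\in\mathcal A}}\ \max_{\text{couplings}}\ \mathbb E\langle c_A,Y-\beta\mathbf 1\rangle .$$
The objective is bilinear and the couplings form a compact convex set, so we may exchange the two operations.

For a fixed coupling, the objective is $\mathbb E\langle c_A,r_A\rangle$. Its infimum is $-\infty$ unless $r_A\ge0$ almost surely, and is then $\mathbb E\langle\mathbf 1_A,r_A\rangle$. The couplings with $r_A\ge0$ form a closed set containing the independent ones, so the maximum is attained. □

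### A.2 Theorem 2

Here $T=n$, so a sweep pulls every arm exactly once. Write $u=u(p)$ and $\Lambda=\ln(n/\delta)>2$. We may assume that some ring is nonempty. Then $1/n\le u\le n$, and so
$$\ln(en/u)\le2\Lambda.\tag{1}$$

**Lemma 2 (Mixing).** *Let $J$ be a finite-valued random variable, let each attack $\sigma^j$ have cap $v^j$, and let $v\in\mathbb R_+^n$. For a deterministic sweep $R$, let $H_R$ be its transcript against $\sigma^J$. Some attack with cap $v$ has value at least*
$$\mathbb E\,\mathrm{val}(\sigma^J)-\max_R\ \mathbb E\big\|\big(\mathbb E[v^J\mid H_R]-v\big)_+\big\|_1 .$$

*Proof.* Let $\sigma$ draw $J$ and run $\sigma^J$. Then $\mathrm{val}(\sigma)\ge\mathbb E\,\mathrm{val}(\sigma^J)$ and $q_\sigma(x\mid h)\le\mathbb E[v^J_x\mid h]$.

Fix a deterministic sweep $R$, and let $h^x$ be its history just before it pulls $x$. This is a function of $H_R$. Jensen's inequality gives
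$$\mathbb E\sum_x\big(q_\sigma(x\mid h^x)-v_x\big)_+\le\mathbb E\sum_x\big(\mathbb E[v_x^J\mid h^x]-v_x\big)_+\le\mathbb E\big\|\big(\mathbb E[v^J\mid H_R]-v\big)_+\big\|_1 .$$
Since $\min(q,v_x)=q-(q-v_x)_+$, the quantity
$$\mathbb E\sum_x\min\big(q_\sigma(x\mid h^x),v_x\big)\tag{2}$$
is at least the bound in the lemma. By averaging, this also holds for randomized sweeps.

The new attack runs a private copy of $\sigma$ with private history $h$. When $x$ is pulled, the copy chooses $Q$. Let $q=q_\sigma(x\mid h)$, and toss a coin with heads probability $\min(1,v_x/q)$, taken to be 1 if $q=0$.

- On heads, use $Q$ for the real pull and give the copy the real outcome.
- On tails, use $0$ for the real pull and give the copy a separate $\mathrm{Bernoulli}(\beta+Q)$ outcome.

Given $h$, the coins and the real outcomes on tails reveal nothing about the copy's state. The conditional rate of the real pull is therefore $\min(q,v_x)$, and averaging shows that the new attack has cap $v$.

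Against any sweep, the copy faces a randomized sweep: the one that tosses these coins and, on tails, feeds the original sweep a fresh $\mathrm{Bernoulli}(\beta)$ bit. The real expected fraud is (2) for this randomized sweep. □

A *plan of height $a$* consists of a finite-valued $J$ coupled with $Y$, vectors $g^j\in[0,a]^n$, and attacks $\sigma^j$ with caps $\lambda g^j$, such that
$$g^J\le\mathbb E[Y\mid J]-\beta\mathbf 1,\qquad\mathbb E\|g^J\|_1\le u.\tag{3}$$
Its *worth* is $\lambda^{-1}\mathbb E\,\mathrm{val}(\sigma^J)$. Note that (3) forces $g^J\le\mathbf 1$.

Lemma 1 supplies a plan of height 1 and worth $u$. Take $J=A$ and $g^A_x=\mathbf 1_A(x)\,r_A(x)$, and let $\sigma^A$ use ring $A$ with $Q=\lambda g^A_x$ at arm $x$.

**Lemma 3 (Flattening).** *Given a plan of height $a$, an integer $r\ge1$ and $w>0$, there is a plan of height $p+w$ whose worth is smaller by at most*
$$3u\sqrt{\Lambda/r}+2\Big(1+\frac\pi w\Big)r\,\iota,\qquad\text{where}\quad\iota=\min\Big\{\frac{2\lambda^2au}{\beta},\ 2\lambda u\ln\frac{en}{\lambda u}\Big\}.\tag{4}$$
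*The first entry of the minimum is omitted when $\beta=0$.*

*Proof.* **Step 1: replays.** Generate transcripts $H_1,\dots,H_r$ successively, and put $G_i=\mathbb E[g^J\mid H_1,\dots,H_i]$. The transcript $H_{i+1}$ comes from a fresh run of $\sigma^J$ against a deterministic sweep. This sweep is chosen, as a function of $H_1,\dots,H_i$, to maximize
$$\mathbb E\big[\|G_{i+1}-G_i\|_1\mid H_1,\dots,H_i\big].$$
All runs use fresh randomness, so the transcripts are independent of $Y$ given $J$.

**Step 2: some replay reveals little.** The sequence $G_i$ is a martingale in $[0,1]^n$. Let $\psi(z)=z\ln z$ and
$$e_i=\mathbb E\sum_x\big(\psi(G_{i+1,x})-\psi(G_{i,x})\big).$$
We have $\psi\le0$ on $[0,1]$ and $\|G_0\|_1\le u$. Concavity of $-\psi$ and (1) give
$$\sum_{i<r}e_i\le-\sum_x\psi(G_{0,x})\le\|G_0\|_1\ln\frac{en}{\|G_0\|_1}\le u\ln\frac{en}u\le2u\Lambda .$$
Fix $i<r$ with $e_i\le2u\Lambda/r$. Since $\psi''(z)=1/z$, Taylor's theorem and the martingale property give
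$$e_i\ge\mathbb E\sum_x\frac{(G_{i+1,x}-G_{i,x})^2}{2(G_{i+1,x}+G_{i,x})}.$$
Terms with $G_{i,x}=0$ are read as zero, since then $G_{i+1,x}=0$ almost surely. By Cauchy–Schwarz,
$$\mathbb E\|G_{i+1}-G_i\|_1\le\sqrt{4u\,e_i}\le3u\sqrt{\Lambda/r}.\tag{5}$$
Set $J'=(H_1,\dots,H_i)$, which is constant if $i=0$.

**Step 3: the replays say little about $Y$.** We claim that $I(J;H_{j+1}\mid H_1,\dots,H_j)\le\iota$ for each $j$.

As a reference law, run the same sweep on independent $\mathrm{Bernoulli}(\beta')$ outcomes. This law depends only on the earlier transcripts. The conditional mutual information is at most the expected relative entropy to it. By the chain rule, that equals
$$\mathbb E\sum_x\mathrm{kl}(\beta+q_x,\beta'),$$
where $q_x\in[0,\lambda g_x^J]$ is the visible rate of $\sigma^J$ when $x$ is pulled. We use two choices of $\beta'$.

For $\beta'=\beta>0$,
$$\mathrm{kl}(\beta+q_x,\beta)\le\frac{q_x^2}{\beta(1-\beta)}\le\frac{2\lambda^2a\,g^J_x}{\beta}.$$
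Summing and using (3) gives the first entry of $\iota$.

Next take $\beta'=\beta+(1-\beta)\xi$, with $\xi=\lambda u/n\le1/2$. Taking the maximum of a bit with an independent $\mathrm{Bernoulli}(\beta)$ bit cannot increase relative entropy. Hence
$$\mathrm{kl}(\beta+q_x,\beta')\le\mathrm{kl}\Big(\frac{q_x}{1-\beta},\xi\Big)\le2q_x\ln\frac1\xi+2\xi .$$
Summing gives the second entry, and proves the claim.

Data processing and the chain rule now yield
$$I(Y;J')\le I(J;J')\le r\iota.\tag{6}$$

**Step 4: truncation is cheap.** Put $z_x=\mathbb E[Y_x\mid J']-\pi$. Conditional independence and (3) give
$$G_{i,x}\le\mathbb E[Y_x\mid J']-\beta=p+z_x.\tag{7}$$
Whenever $z_x>w$,
$$\mathrm{kl}(\pi+z_x,\pi)\ge\frac{z_x^2}{2(\pi+z_x)}\ge\frac{z_x\,w}{2(\pi+w)}.$$
The coordinates of $Y$ are independent, so
$$\sum_x\mathbb E\,\mathrm{kl}(\pi+z_x,\pi)=\sum_xI(Y_x;J')\le I(Y;J').$$
Combining these facts with (6),
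$$\mathbb E\sum_x(G_{i,x}-p-w)_+\le\mathbb E\sum_xz_x\mathbf 1\{z_x>w\}\le2\Big(1+\frac\pi w\Big)r\iota.\tag{8}$$

**Step 5: the new plan.** Put $g'_x=\min(G_{i,x},p+w)$, a function of $J'$. By (7), the pair $(J',g')$ satisfies (3).

For each value of $J'$, apply Lemma 2 to the conditional law of $J$, with $v^J=\lambda g^J$ and $v=\lambda g'$. For every deterministic sweep $R$,
$$\big(\mathbb E[g^J_x\mid J',H_R]-g'_x\big)_+\le\big|\mathbb E[g^J_x\mid J',H_R]-G_{i,x}\big|+(G_{i,x}-p-w)_+ .$$
The sweep chosen in Step 1 maximizes the conditional expected sum of the first terms on the right. Averaging over $J'$, the loss of worth is at most the sum of (5) and (8). □

**Proof of Theorem 2.** Let $w_0=\max(\beta,\delta p)$ and $w_j=\max(w_{j-1}/2,\delta p)$. Stop at the first $L$ with $w_L=\delta p$. Since $w_0\le1/2$ and $p\ge1/n$, we have $L\le\log_2(n/\delta)\le2\Lambda$. Starting from the initial plan, apply Lemma 3 with $w_0,\dots,w_L$ in turn.

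*First application.* Take $r=\lceil144\Lambda/\delta^2\rceil$. The first term of (4) is at most $\delta u/4$. For the second term, note that $1+\pi/w_0\le2/\delta$, and that
$$\ln\frac{en}{\lambda u}\le\big(8+\ln(1/c_0)\big)\Lambda$$
by (1) and the definition of $\lambda$. The second entry of $\iota$ therefore bounds this term by
$$C\,\frac{\lambda\Lambda^2}{\delta^3}\big(8+\ln(1/c_0)\big)u=Cc_0\big(8+\ln(1/c_0)\big)\delta u.$$
This is at most $\delta u/4$ for small enough $c_0$.

*Later applications.* These occur only if $\beta>\delta p$, and then $\delta p\le w_j\le\beta$. Take $r=\lceil576\Lambda^3/\delta^2\rceil$, so the first term of (4) is at most $\delta u/(8\Lambda)$. The current height is $a=p+w_{j-1}\le2w_j/\delta$, and $w_j+\pi\le2\beta/\delta$. The first entry of $\iota$ bounds the second term by
$$2\cdot\frac{2\beta}{\delta w_j}\cdot r\cdot\frac{2\lambda^2u}{\beta}\cdot\frac{2w_j}{\delta}=\frac{16r\lambda^2u}{\delta^2}\le\frac{Cc_0^2\delta^4u}{\Lambda}.$$
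This is at most $\delta u/(8\Lambda)$ for small enough $c_0$.

The total loss is at most $\delta u/2+L\delta u/(4\Lambda)\le\delta u$. The last plan has height $(1+\delta)p$ and worth at least $(1-\delta)u$. One of its attacks therefore has the required cap and value. Theorem 1(a) gives the bound for every learner. □

### A.3 Theorem 3 and Corollary 1

**Theorem 3.** Let $\Phi_t$ be the expectation of $\varphi_{\mathcal C}$ when the first $t$ recorded bits are fixed and the remaining bits are independent $\mathrm{Bernoulli}(\pi)$. Thus $\Phi_0=\mathbb E\varphi_{\mathcal C}(Y)$. Let $x_t$ be the $t$-th arm considered and $b_t$ its influence. Since $\varphi_{\mathcal C}$ is nondecreasing, $b_t\ge0$.

Set $Q_t=0$ if $x_t$ is skipped. Given the past, the ring and $Q_t$, the next recorded bit has mean $\beta+Q_t$. The conditional mean of $\Phi_t-\Phi_{t-1}$ is therefore $(Q_t-p)b_t$. This is at most $(1-\delta)Q_t$ for a pulled arm, and at most $-(1-\delta)p$ for a skipped arm. Hence
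$$\mathbb E\Phi_n\le\Phi_0+(1-\delta)\,\mathbb E[\mathrm{Fraud}]-(1-\delta)\,p\,\mathbb E[n-D].$$
The ring is drawn before play, so its envelope gives
$$\mathbb E\Phi_n\ge\mathbb E\sum_tc_A(x_t)Q_t\ge\mathbb E[\mathrm{Fraud}].$$
Combining the two inequalities proves the theorem. □

**Corollary 1.** Theorem 3 with an optimal envelope system gives the first inequality. Theorem 2 gives the second, because $(1-\delta)-(1+\delta)(1-3\delta)\ge\delta$.

Theorem 3 with $\delta=1/2$ gives $V(p)\le2u(p)$. The attack of Theorem 2 with $\delta=1/4$ is in particular $p$-stealthy, so $V(p)\ge S(p)\ge c_1u(p)/\ln^2n$. □

### A.4 Theorem 4

The rule keeps scores $Z(c)$ for $c\in\mathcal C$, initially zero, and a stock $\nu\in\mathbb R_+^n$, initially $N\mu$. Let $\Pi_\nu$ consist of $\mathrm{Poisson}(\nu_x)$ imaginary pulls at each arm $x$, each with an independent $\mathrm{Bernoulli}(\pi)$ outcome. Define
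$$\Phi(Z,\nu)=\mathbb E\max_{c\in\mathcal C}\Big[Z(c)+\sum_{(x,y)\in\Pi_\nu}c(x)(y-\beta)\Big].$$
Let $\Delta_y(x)$ be the change in $\Phi$ when every $Z(c)$ increases by $c(x)(y-\beta)$. Put $b_x=\Delta_1(x)-\Delta_0(x)\ge0$. Differentiating the Poisson probabilities gives
$$\gamma_x:=\frac{\partial\Phi}{\partial\nu_x}=\pi\Delta_1(x)+(1-\pi)\Delta_0(x).$$
Since $\Phi$ is convex in $Z$, a mean-zero increment cannot lower its expectation. Thus
$$\gamma_x-p\,b_x=\beta\Delta_1(x)+(1-\beta)\Delta_0(x)\ge0.\tag{9}$$

**The rule.** Before each pull, replace $\nu$ by a minimizer of $\Phi(Z,\nu')-\frac p2\|\nu'\|_1$ over $0\le\nu'\le\nu$, and block all arms with $\nu_x=0$. At an unblocked arm the stock could be lowered further, so minimality gives $\gamma_x\le p/2$. By (9), $b_x\le1/2$.

Suppose the base learner pulls $x$ with outcome $y$. Put $\kappa=1/(4(1-b_x))\le1/2$, and draw a bit $z$ with mean $\beta+\kappa(y-\beta_t)$. This number lies in $[0,1]$ because $\beta_t\le\beta\le1/2$. Add $c(x)(z-\beta)$ to every $Z(c)$. Given the past and $Q_t$, the bit $z$ has mean $\beta+\kappa Q_t$.

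**Analysis.** For the true ring $A$, consider
$$\Psi=\Phi(Z,\nu)-Z(c_A)+\frac p2\big(N-\|\nu\|_1\big).$$
It starts at $U_N$, and the minimization step does not increase it. A pull at $x$ changes it in conditional expectation by
$$\gamma_x-p\,b_x+\kappa Q_t\big(b_x-c_A(x)\big)\le\frac p2-\frac{Q_t}4,$$
since $c_A(x)\ge1$ whenever $Q_t>0$.

Imaginary pulls have nonnegative mean score, so $\Phi(Z,\nu)\ge Z(c_A)$. Also $N-\|\nu\|_1\ge N\mu(B)$. At the end of play,
$$\frac p2N\,\mathbb E\mu(B)\le\mathbb E\Psi\le U_N+\frac{pT}2-\frac14\mathbb E[\mathrm{Fraud}].$$
Multiplying by four proves the theorem. □

### A.5 Corollary 2

For each set of $s$ raters, take the envelope whose value at $x$ is the number of those raters endorsing $x$, divided by $\tau$. These vectors form an envelope system. Let $W_j$ be the sum of $y-\beta$ over the sampled outcomes at arms endorsed by rater $j$. The detector is $1/\tau$ times the sum of the $s$ largest $W_j$.

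We bound two cases together. For the vector $Y$, put $d'=d$. For the Poisson sample with uniform $\mu$, put $d'=dN/n$. We have $e^t\le1+t+t^2$ for $t\le1$, and $\mathbb E(y-\beta)^2\le\pi$. In both cases, for $0<\theta\le1$,
$$\ln\mathbb Ee^{\theta W_j}\le d'(\theta p+\theta^2\pi).$$
Two applications of Jensen's inequality give
$$\mathbb E\sum_{s\text{ largest}}W_j\le\frac s\theta\ln\Big(\frac1s\sum_{j=1}^m\mathbb Ee^{\theta W_j}\Big)\le s\Big(\frac\ell\theta+pd'+\theta\pi d'\Big).$$
Put $M=\ell+\sqrt{\beta d'\ell}$ and $p=M/d'$, and suppose for now that $p\le1-\beta$. Then $\pi d'\ell=\beta d'\ell+M\ell\le M^2$. With $\theta=\ell/M$, the detector's expectation is at most $3kM$.

**(a)** Theorem 3 with $\delta=1/2$ gives $\mathbb E[\mathrm{Fraud}+p(n-D)]\le6kM=6pkd$, which implies both bounds. If $p>1-\beta$, then $d<2M$, and pulling every arm gives fraud at most $kd<2kM$.

**(b)** Take $N=Tn/(kd)$. Then $d'=T/k$ and $pT=kM=k\ell+\sqrt{\beta kT\ell}$. Theorem 4 gives
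$$\mathbb E\Big[\mathrm{Fraud}+\frac{2pT}{kd}|B|\Big]\le14pT,$$
which implies both bounds. If $p>1-\beta$, then $T<2kM$ and no blocking is needed.

**(c)** Form $k$ groups of twelve blocks, each block containing $d$ arms. Give every block its own $\tau$ raters, who endorse exactly that block. The ring chooses one block uniformly from each group, independently. Its members cheat at the constant rate
$$q=\frac{\max(1,\sqrt{\beta d})}{8d}.$$

The outcome vectors of an attacked block and an honest block are within total variation distance $1/8$. If $\beta d\le1$, a coordinatewise coupling gives the bound $dq=1/8$. Otherwise, Pinsker's inequality and $\mathrm{kl}(\beta+q,\beta)\le2q^2/\beta$ give the bound $q\sqrt{d/\beta}=1/8$.

Fix a group. Let $D_j\le d$ count the pulls in its $j$-th block, and put $D'=\sum_jD_j$. Write $\mathbb E_j$ for expectation when block $j$ is attacked, and $\mathbb E_0$ for expectation when this group is honest and the other groups are unchanged. All outcomes can be drawn in advance, so
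$$\mathbb E_jD_j\ge\mathbb E_0D_j-d/8,\qquad\mathbb E_0D'\ge\mathbb ED'-12d/8 .$$
The expected fraud in the group is therefore
$$\frac q{12}\sum_j\mathbb E_jD_j\ge q\Big(\frac{\mathbb ED'}{12}-\frac d4\Big).$$
Sum over the groups and use $\mathbb ED\ge6kd$. The total is at least $qkd/4=k\max(1,\sqrt{\beta d})/32$. □
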